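# A Truncated Gauss-Newton Method with a Dimension-Independent Iteration Bound for Banded and Grid-Structured Least-Squares Problems of Polyak-Łojasiewicz Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the number of iterations needed to solve a sparse nonlinear least-squares problem must grow with the dimension. The Jacobian is assumed to be bounded and Lipschitz continuous, and a zero-residual Polyak-Łojasiewicz inequality is assumed on the whole space. No rank condition is imposed. First, it is shown that sparsity forces this inequality to hold in a localized form around every equation. Then, a truncated Gauss-Newton algorithm is described. On banded and grid-structured problems with fixed constants and bounded initial residual blocks, it brings every block below a given tolerance in a number of iterations independent of the dimension, and its final rate is superlinear. Finally, lower bounds are proved for deterministic methods, with block sizes unrestricted. They show that the iteration bound is optimal up to logarithmic factors for small tolerances, unless the condition number is very small. They also show that, among sparsity patterns of bounded degree, dimension-independent bounds exist exactly for the families of subexponential growth.

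**Keywords:** large-scale problems, nonlinear least-squares, truncated Gauss-Newton method, sparsity, worst-case complexity

## 1. Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2,$$
where $r:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $n$ is large, and each residual involves only some of the variables. We write $J(x)$ for the Jacobian and $g(x)=J(x)^Tr(x)$ for the gradient. A truncated Gauss-Newton method moves from $x_k$ along an approximate solution, computed by conjugate gradients (CG), of
$$[J(x_k)^TJ(x_k)+\lambda_kI]\,d=-g(x_k),\qquad \lambda_k\ge0. \tag{1}$$

Fasano, Lampariello and Sciandrone [4] proposed a method of this kind and proved global convergence, with a superlinear rate at regular zeros. Their experiments have $n=1000$. They report that larger dimensions make little difference, and attribute this to the unchanged structure of the problems. This is the property one most wants from a large-scale method, but their theory does not address it.

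Complexity theory suggests the opposite. Assume the Polyak-Łojasiewicz (PL) inequality $\|g\|\ge\mu\|r\|$, and let $L$ be a Lipschitz constant of $J$. Regularized Gauss-Newton methods then need $O(L\|r(x_0)\|/\mu^2)$ iterations to reach their superlinear phase (Nesterov [10] for full row rank, Yudin and Gasnikov [13] in general). On unstructured problems no method of Gauss-Newton type does better [13]. If $r(x_0)$ has $N$ blocks of norm $R$, this bound is $\sqrt N\,LR/\mu^2$. The bounds of [8] for matrix-free methods also depend on $\|r(x_0)\|$.

The structured results we know of rely on invertibility. Inverses of band matrices decay away from the diagonal [3], and so do the sensitivities of sparse programs at uniformly regular solutions [12], which leads to local rates that are uniform in the size [9]. The block bidiagonal systems defined by nonlinear recurrences are studied in [5]. If $J$ is uniformly nonsingular, a global bound independent of $n$ can be assembled from [3] and the damped Newton method of [11] in the maximum norm. None of this applies when the rank of $J$ changes.

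Here we treat the question under the PL inequality, with $\|J\|\le G$ and $\kappa=G/\mu$, all assumptions being global. The sparsity is described by a graph of bounded degree, and $V(t)$ denotes the largest number of vertices in a ball of radius $t$. The main result is that, for banded and grid-structured problems, $\sqrt N\,LR/\mu^2$ can be replaced, up to a power of $\log(2\kappa)$, by
$$H=\sqrt{V(\kappa)}\;\frac{LR}{\mu^2}. \tag{2}$$
For banded problems $V(\kappa)\le\min\{N,2\kappa+1\}$, so the size stops mattering once it exceeds the condition number. Even for nonsingular Jacobians this improves on the maximum-norm argument, whose bound involves $\|J^{-1}\|_\infty^2$ and can have $V(\kappa)$ in place of its square root. When block sizes are unrestricted, $\kappa\ge288\sqrt{\log H}$ and the tolerance is small, no deterministic method improves on (2) by more than a logarithmic factor.

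The results are theoretical and assume exact arithmetic. The constants are not optimized, and we do not claim that the test problems of [4] satisfy our global assumptions.

Section 2 shows that the PL inequality localizes. Section 3 describes the algorithm and bounds its outer and inner iterations. Section 4 gives the lower bounds and characterizes the patterns that admit dimension-independent bounds.

## 2. A localization property of sparse least-squares problems

Let $\Gamma$ be a connected graph with $N$ vertices, called sites. Let $B(i,t)$ be the closed ball of radius $t$ about $i$, let $V(t)=\max_i|B(i,t)|$, and let $q\ge V(1)$. Vectors in $\mathbb R^n$ and $\mathbb R^m$ are divided into blocks of arbitrary, possibly zero, size, one for each site. We write $v[i]$ for a block, $v[X]$ for the restriction to a set of sites, and $\|v\|_\infty=\max_i\|v[i]\|$. We use the following conditions:

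**(a)** $r(x)[i]$ depends only on $x[B(i,1)]$, its Jacobian is Lipschitz continuous with constant $L>0$, and $\|J(x)\|\le G$ for all $x$;

**(b)** $\|g(x)\|\ge\mu\|r(x)\|$ for all $x$, where $0<\mu\le G$;

**(c)** there are $A,\nu\ge1$ such that, for $1\le\ell\le\ell'$, every ball of radius $\ell'$ is covered by at most $A(\ell'/\ell)^\nu$ balls of radius $\ell$.

Banded problems correspond to a path, for which $\nu=1$. Rectangular grids satisfy (c) with $\nu$ equal to their dimension. The letter $C$ denotes constants depending only on $q,A,\nu$.

Condition (b) follows from uniform full row rank:

**(b′)** $\|J(x)^Tu\|\ge\mu\|u\|$ for all $x$ and $u$.

It is strictly weaker. For instance, take variables $(s_i,y_i)$ and blocks $r[i]=(s_i,\frac12\sin s_{i+1}\sin y_i)$, with $s_{N+1}=0$. Then $|\partial f/\partial s_i|\ge\frac34|s_i|$ and $\|r\|^2\le\frac54\|s\|^2$, so (b) holds with $\mu=2/3$. The zeros are not isolated, and the rank drops at each of them.

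For banded problems, (b) can be deduced from subproblems of fixed size by Knabe's averaging argument [7]. Suppose that for every window of $h$ consecutive integers, the residual blocks indexed in it satisfy (b) with constant $\mu_0$. The gradient of this subproblem equals $g$ in the interior of the window, and elsewhere involves only the first two and last two blocks. Summing over all windows gives $h\mu_0^2\|r\|^2\le h\|g\|^2+4G^2\|r\|^2$. Thus (b) holds for every $N$ with $\mu^2=\mu_0^2-4G^2/h$, whenever this is positive.

For a site $i$ and $1\le\ell\le\infty$, put $w_j=e^{-\operatorname{dist}(i,j)/\ell}$ and
$$\|v\|_{i,\ell}^2=\sum_jw_j^2\|v[j]\|^2,\qquad \|v\|_{(\ell)}=\max_i\|v\|_{i,\ell}.$$
The norm $\|v\|_{(\ell)}$ is nondecreasing in $\ell$ and lies between $\|v\|_\infty$ and $\|v\|$. When $i$ and $\ell$ are fixed, we write $\|\cdot\|_w$ and $\langle\cdot,\cdot\rangle_w$, and denote multiplication by the weights by $W$.

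We need three elementary estimates. The first is of Combes-Thomas type [2]. Write $J=J^0+J^++J^-$, where $J^\pm$ contains the blocks whose row site is one step farther from, or nearer to, $i$ than the column site. Each of $J^\pm$ is an orthogonal sum of submatrices of $J$, so $\|J^\pm\|\le G$. Since $WJW^{-1}=J^0+e^{-1/\ell}J^++e^{1/\ell}J^-$, both $WJW^{-1}$ and $W^{-1}JW$ are within $2G\sinh(1/\ell)\le 5G/(2\ell)$ of $J$. Hence
$$|\langle u,Jv\rangle_w-\langle J^Tu,v\rangle_w|\le\frac{5G}{\ell}\|u\|_w\|v\|_w. \tag{3}$$

Next, let $\bar L=4qL$ and $\tau=r(x+v)-r(x)-J(x)v$. We have $\|\tau[j]\|\le\frac L2\|v[B(j,1)]\|^2$, each site lies in at most $q$ unit balls, and neighbouring weights differ by a factor at most $e$. Therefore
$$\|\tau\|_\infty\le\bar L\|v\|_\infty^2,\qquad \sum_jw_j^2\|\tau[j]\|\le\bar L\|v\|_w^2,\qquad \|J(x+v)-J(x)\|\le\bar L\|v\|_\infty, \tag{4}$$
the last bound being obtained by summing over the block rows. In particular,
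$$\Big|\|r(x+v)\|_w^2-\|r+Jv\|_w^2\Big|\le\big(\|r(x+v)\|_\infty+\|r+Jv\|_\infty\big)\bar L\|v\|_w^2, \tag{5}$$
where $r=r(x)$ and $J=J(x)$.

Finally, assume (c) and let $1\le\ell\le\ell'<\infty$. For each integer $a\geq1$, the sites at distance between $(a-1)\ell'$ and $a\ell'$ from $i$ lie in at most $A(a\ell'/\ell)^\nu$ balls of radius $\ell$. Summing with the weights $e^{-2(a-1)}$ gives
$$\|v\|_{(\ell')}\le C(\ell'/\ell)^{\nu/2}\max_j\|v[B(j,\ell)]\|\le Ce\,(\ell'/\ell)^{\nu/2}\|v\|_{(\ell)}. \tag{6}$$

Let $\varphi(t)$ solve $\varphi'=-g(\varphi)$ with $\varphi(0)=x$. It exists for all $t\ge0$, because $g$ is locally Lipschitz and the speed is at most $G\|r(x)\|$. Under (b), $\frac{d}{dt}\|r(\varphi)\|\le-\mu\|\varphi'\|$. So $\varphi(t)$ tends to a point $\varphi(\infty)$ of $S=\{z:r(z)=0\}$, and we recover the standard error bound
$$\operatorname{dist}(x,S)\le\|r(x)\|/\mu. \tag{7}$$

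Condition (b) compares two sums over the whole problem. At first sight, a large gradient in one region could compensate for stagnation in a distant one. The next result excludes this on every graph. Its proof cuts along a shell of small error, as in De Giorgi's slicing argument in the calculus of variations.

**Proposition 1.** *Assume (a) and (b), and let $\xi=204\kappa^4$. Under (b′) one may take $\xi=90\kappa$. Then, for all $x$, all sites $i$ and all $\ell\ge\xi$,*
$$\|g(x)\|_{i,\ell}\ge\frac\mu2\|r(x)\|_{i,\ell}. \tag{8}$$

**Proof:** Under (b′), $\|g\|_w=\|WJ^TW^{-1}Wr\|\ge(\mu-5G/(2\ell))\|r\|_w$, which suffices.

In the general case we may assume $\ell<\infty$. Write $B_t=B(i,t)$ and $h=\lceil16\kappa^4\rceil$. For integers $t\ge0$, define the bounded nondecreasing sequences
$$a_t=\|r(x)[B_t]\|^2,\qquad b_t=\|g(x)[B_t]\|^2,\qquad c_t=\inf_{z\in S}\|(x-z)[B_t]\|^2 .$$

Fix $t$ and $z\in S$. The shells $B_s\setminus B_{s-4}$, for $s=t+4,t+8,\dots,t+4h$, are disjoint. For one of them,
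$$\delta^2:=\|(x-z)[B_s\setminus B_{s-4}]\|^2\le\|(x-z)[B_{t+4h}]\|^2/h .$$
Let $y$ equal $x$ on $B_s$ and $z$ elsewhere. Let $y'$ equal $x$ on this shell and $z$ elsewhere. Then $\|r(y')\|=\|r(y')-r(z)\|\le G\delta$. As $y$ and $y'$ differ only on $B_{s-4}$, the part of $r(y)$ outside $B_{s-3}$ has norm at most $G\delta$.

Moreover, $r(y)=r(x)$ on $B_{s-1}$ and $g(y)=g(x)$ on $B_{s-2}$. Outside $B_{s-2}$, the vector $g(y)$ involves only blocks of $r(y)$ outside $B_{s-3}$. Consequently
$$a_t\le\|r(y)\|^2\le a_{t+4h}+G^2\delta^2,\qquad \|g(y)\|^2\le b_{t+4h}+G^4\delta^2 .$$
Since $y=x$ on $B_t$, we also have $c_t\le\operatorname{dist}(y,S)^2$. Applying (7) and (b) at $y$, and taking the infimum over $z$, we obtain
$$\mu^2c_t\le a_{t+4h}+\frac{G^2}{h}c_{t+4h},\qquad \mu^2a_t\le b_{t+4h}+\frac{G^4}{h}c_{t+4h}.$$

Let $\theta=e^{-2/\ell}$ and $\hat a=(1-\theta)\sum_{t\ge0}\theta^ta_t$, and define $\hat b,\hat c$ likewise. Then $\hat a=\|r(x)\|_w^2$ and $\hat b=\|g(x)\|_w^2$. Since $\ell\ge12h$, shifting the index by $4h$ multiplies such a sum by at most $e^{8h/\ell}<2$. Hence
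$$\mu^2\hat c\le2\hat a+\frac{2G^2}{h}\hat c,\qquad \mu^2\hat a\le2\hat b+\frac{2G^4}{h}\hat c .$$
The first inequality gives $\hat c\le4\hat a/\mu^2$. The second then gives $\mu^2\hat a\le2\hat b+\mu^2\hat a/2$, which is (8). □

From now on, $\xi$ is as in Proposition 1 and $\Lambda=\log(\xi/\kappa)>4$. Thus $\Lambda=O(\log2\kappa)$ in general, and $\Lambda$ is an absolute constant under (b′).

**Proposition 2.** *Assume (a).*

*(i) For all $i$, $\ell\ge1$ and $t>0$,*
$$\|r(\varphi(t))\|_w^2+t^{-1}\|\varphi(t)-x\|_w^2\le e^{25G^2t/\ell^2}\|r(x)\|_w^2 .$$

*(ii) If (b) holds and $\ell\ge\xi$, the exponential factor in (i) can be omitted, and*
$$\|r(\varphi(t))\|_w\le e^{-\mu^2t/8}\|r(x)\|_w,\qquad \|\varphi(\infty)-\varphi(t)\|_w\le\frac4\mu\|r(\varphi(t))\|_w .$$

*(iii) If (b) and (c) hold and $10\kappa\sqrt{\nu\Lambda}\le\ell<\infty$, then $\|\varphi(\infty)-x\|_{(\ell)}\le C\sqrt\Lambda\,\|r(x)\|_{(\ell)}/\mu$.*

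**Proof:** Along $\varphi$, inequality (3) yields
$$\frac d{dt}\|r\|_w^2\le-2\|g\|_w^2+\frac{10G}\ell\|r\|_w\|g\|_w\le-\|g\|_w^2+\frac{25G^2}{\ell^2}\|r\|_w^2 .$$
Apply Gronwall's inequality to $\|r\|_w^2+\int_0^t\|g\|_w^2$, and use $\|\varphi(t)-x\|_w^2\le t\int_0^t\|g\|_w^2$. This proves (i).

In case (ii), by (8) and $\ell\ge20\kappa$, the middle expression is at most $-\|g\|_w^2$. Integration removes the exponential factor. Using (8) again, we get $\frac d{dt}\|r\|_w\le-\frac\mu4\|\varphi'\|_w\le-\frac{\mu^2}8\|r\|_w$, and the other two bounds follow.

For (iii), let $t_0=4\nu\Lambda/\mu^2$. By (i), $\|\varphi(t_0)-x\|_{(\ell)}\le\sqrt{et_0}\,\|r(x)\|_{(\ell)}$. Let $\ell'=\max\{\ell,\xi\}$, so that $\ell'/\ell\le e^\Lambda$. By (ii) and (6),
$$\|\varphi(\infty)-\varphi(t_0)\|_{(\ell)}\le\frac4\mu e^{-\nu\Lambda/2}\|r(x)\|_{(\ell')}\le\frac C\mu\|r(x)\|_{(\ell)}. \qquad\square$$

## 3. A truncated Gauss-Newton method based on local norms

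A common choice in (1) makes $\lambda_k$ proportional to $\|r(x_k)\|$ (see [8, 13]). Since the resulting step is influenced mainly by residuals within a distance of order $G/\sqrt{\lambda_k}$, we measure the residual only on that scale. Put $\ell(\lambda)=1+10G/\sqrt\lambda$, and call $\lambda>0$ *admissible* at $x$ if
$$\lambda\ge5\bar L\,\|r(x)\|_{(\ell(\lambda))}.$$
The right-hand side is bounded and nonincreasing in $\lambda$. If $r(x)\ne0$, the admissible values therefore form a half-line bounded away from zero.

**Local-norm Truncated Gauss-Newton Algorithm (LTGN)**

**Data.** $x_0$, the graph $\Gamma$, and $q,L,G$.

**Step 0.** Set $k=0$.

**Step 1.** Compute $r_k=r(x_k)$, $J_k=J(x_k)$ and $g_k=g(x_k)$. If $g_k=0$, stop.

**Step 2.** Let $\lambda_k$ be the smallest number $2^j$, $j\in\mathbb Z$, that is admissible at $x_k$. Set $\ell_k=\ell(\lambda_k)$ and $\eta_k=10^{-1}\min\{1/(k+1),1/\ell_k\}$.

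**Step 3.** Apply CG to (1), starting from zero. Let $d_k$ be the first iterate for which $\rho_k=(J_k^TJ_k+\lambda_kI)d_k+g_k$ satisfies
$$\|\rho_k\|\le\eta_k\sqrt{\lambda_k}\,\|r_k\|_\infty .$$

**Step 4.** Set $x_{k+1}=x_k+d_k$ and $k=k+1$, and go to Step 1.

The algorithm does not use $\mu$, and its forcing terms are modelled on those in [4]. On a path, $\|r_k\|_{(\ell)}$ is obtained in $O(m+N)$ operations by one forward and one backward recursion. If the algorithm stops, we regard the sequence as constant from then on.

Let $\sigma_k=\|r_k\|_{(\ell_k)}$. Since $\lambda_k$ is admissible and $\lambda_k/2$ is not,
$$5\bar L\|r_k\|_\infty\le5\bar L\sigma_k\le\lambda_k\le10\bar L\|r_k\|_{(2\ell_k)}. \tag{9}$$
We also set
$$\gamma_k=\min\{1,\mu^2/\lambda_k\},\qquad s_k=\sum_{j<k}\gamma_j,\qquad \Phi_k(v)=\|r_k+J_kv\|_w^2+\lambda_k\|v\|_w^2 .$$
The analysis rests on the fact that the single step $d_k$ nearly minimizes all the weighted models $\Phi_k$ at once.

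**Proposition 3.** *Assume (a). For every site, every $\ell\ge\ell_k$ and every $v$,*
$$\|r_{k+1}\|_w^2\le\Phi_k(d_k)\le\Big(1+\frac{100G^2}{\ell^2\lambda_k}\Big)\big(\Phi_k(v)+2\eta_k^2\|r_k\|_\infty^2\big). \tag{10}$$
*If $\ell\ge\max\{1,\ell_0,\dots,\ell_{k-1}\}$, then*
$$\|r_k\|_{(\ell)}\le2\exp\Big(\frac{50G^2}{\ell^2}\sum_{j<k}\frac1{\lambda_j}\Big)\|r_0\|_{(\ell)}. \tag{11}$$
*If (b) holds and $\ell\ge\max\{\xi,9\ell_0,\dots,9\ell_{k-1}\}$, then*
$$\|r_k\|_{(\ell)}\le2e^{-s_k/160}\|r_0\|_{(\ell)}. \tag{12}$$

**Proof:** Let $p=r_k+J_kd_k$, so that $J_k^Tp+\lambda_kd_k=\rho_k$. Expand $\Phi_k$ about $d_k$, and use (3) and $\|\rho_k\|_w\le\|\rho_k\|$:
$$\begin{aligned}\Phi_k(v)&\ge\Phi_k(d_k)-2\Big(\frac{5G}\ell\|p\|_w+\|\rho_k\|\Big)\|v-d_k\|_w+\lambda_k\|v-d_k\|_w^2\\
&\ge\Phi_k(d_k)-\frac1{\lambda_k}\Big(\frac{5G}\ell\|p\|_w+\|\rho_k\|\Big)^2\\
&\ge\Big(1-\frac{50G^2}{\ell^2\lambda_k}\Big)\Phi_k(d_k)-2\eta_k^2\|r_k\|_\infty^2 .\end{aligned}$$
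Since $50G^2/(\ell^2\lambda_k)\le1/2$, this gives the second inequality in (10).

Taking $v=0$ and $\ell=\ell_k$, we get $\Phi_k(d_k)\le4\sigma_k^2$ for every site. Hence
$$\|p\|_\infty\le2\sigma_k,\qquad \|d_k\|_\infty\le2\sigma_k/\sqrt{\lambda_k}. \tag{13}$$
By (4) and (9), $\|r_{k+1}\|_\infty\le3\sigma_k$. Then (5) and (9) give $\|r_{k+1}\|_w^2\le\|p\|_w^2+5\bar L\sigma_k\|d_k\|_w^2\le\Phi_k(d_k)$, which completes (10). The choice $v=0$, together with $\sum_k\eta_k^2<0.02$, gives (11).

For (12), start $\varphi$ at $x_k$, and take $t=1/(4\lambda_k)$ and $v=\varphi(t)-x_k$. Proposition 2(i), used with $\ell_k$, gives $\|r(x_k+v)\|_\infty\le2\sigma_k$ and $\|v\|_\infty^2\le\sigma_k^2/\lambda_k$. By (4) and (9), $\|r_k+J_kv\|_\infty\le3\sigma_k$. For $\ell\ge\xi$, inequalities (5), (9) and Proposition 2(ii) now yield
$$\Phi_k(v)\le\|r(\varphi(t))\|_w^2+\frac{\|v\|_w^2}{2t}\le\frac{1+e^{-\mu^2/(16\lambda_k)}}2\|r_k\|_w^2\le\Big(1-\frac{\gamma_k}{40}\Big)\|r_k\|_w^2 .$$
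If also $\ell\ge9\ell_k$, then $100G^2/(\ell^2\lambda_k)\le\gamma_k/80$, because $\xi\ge90\kappa$. So (10) gives $\|r_{k+1}\|_{(\ell)}^2\le e^{2\eta_k^2-\gamma_k/80}\|r_k\|_{(\ell)}^2$, and (12) follows by multiplying these inequalities. □

To count iterations we use the following observation. Suppose that $\lambda_-\le\lambda_k\le\lambda_+e^{-s_k/\Theta}$ for all $k<K$, where $K,\Theta\ge1$ and $\lambda_->0$. Then
$$K\le1+\Theta\log(\lambda_+/\lambda_-)+3\Theta\lambda_+/\mu^2. \tag{14}$$
Indeed, $1\le\gamma_k+\gamma_k\lambda_k/\mu^2$. The first terms sum to $s_K\le1+s_{K-1}\le1+\Theta\log(\lambda_+/\lambda_-)$. For the second terms, use $\sum_k\gamma_ke^{-s_k/\Theta}\le e\int_0^\infty e^{-s/\Theta}ds$.

For a family $\mathcal F$ of graphs with $V(1)\le q$, let $\bar V(t)$ be the supremum of $V(t)$ over $\mathcal F$. We say that $\mathcal F$ has *subexponential growth* if $t^{-1}\log\bar V(t)\to0$.

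**Proposition 4.** *Let $\mathcal F$ have subexponential growth, let $\Gamma\in\mathcal F$, and assume (a) and $\|r_0\|_\infty\le R$. Let $\epsilon>0$.*

*(i) We have $g_k\to0$. The number of iterations needed to obtain $\|g_k\|\le\epsilon\sqrt N$ is bounded in terms of $\bar V,q,L,G,R,\epsilon$ only.*

*(ii) If (b) holds, the number needed to obtain $\|r_k\|_\infty\le\epsilon$ is bounded in terms of $\bar V,q,L,G,R,\epsilon,\mu$ only.*

**Proof:** For every finite $\ell$,
$$\|r_0\|_{(\ell)}^2\le R^2\sum_{t\ge0}e^{-2t/\ell}\bar V(t)<\infty. \tag{15}$$

(i) Use (10) with $\ell=\infty$ and $v=-g_k/(G^2+\lambda_k)$. This gives
$$\|r_{k+1}\|^2\le(1+2\eta_k^2)\|r_k\|^2-\|g_k\|^2/(G^2+\lambda_k).$$
Thus $\|r_k\|$ is bounded and $\sum_k\|g_k\|^2/(G^2+\lambda_k)\le2NR^2$. By (9), $\lambda_k$ is bounded too, so $g_k\to0$.

Suppose that $\|g_k\|>\epsilon\sqrt N$ for $k<K$. Then $\sum_{k<K}(G^2+\lambda_k)^{-1}\le2R^2/\epsilon^2$, and (9) gives $\lambda_k\ge\lambda_-:=5\bar L\epsilon/G$. Hence
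$$\sum_{k<K}1/\lambda_k\le Z:=2(1+G^2/\lambda_-)R^2/\epsilon^2 .$$
With $\ell=\max\{2\ell(\lambda_-),10G\sqrt Z\}$, inequalities (9) and (11) give $\lambda_k\le\lambda_+:=40\bar L\|r_0\|_{(\ell)}$ for $k<K$. Therefore $K\le2(G^2+\lambda_+)R^2/\epsilon^2$, and (15) applies.

(ii) As long as $\|r_k\|_\infty>\epsilon$, we have $\lambda_k\ge\lambda_-:=5\bar L\epsilon$. Let $\ell=\max\{\xi,9\ell(\lambda_-)\}$. By (9) and (12), $\lambda_k\le20\bar L\|r_0\|_{(\ell)}e^{-s_k/160}$. Now use (14) and (15). □

We can now prove the main upper bound.

**Proposition 5.** *Assume (a), (b), (c) and $\|r_0\|_\infty\le R$, and let $H$ be given by (2). Then $\{x_k\}$ converges to a zero of $r$, and there is an index*
$$K\le1+C\Lambda^{2+\nu/2}H$$
*such that, with $\chi=1+1/(4+\nu)$,*
$$\|r_{K+j}\|_\infty\le\frac{\mu^2}L\,2^{-\chi^j}\qquad\text{for all }j\ge0. \tag{16}$$
*Moreover, iteration $k$ uses at most $C\kappa(\sqrt\Lambda+\log\ell_k)\log(2N(k+1)\ell_k)$ CG steps.*

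**Proof:** Put $u_k=\Lambda\lambda_k/\mu^2$, with $u_k=0$ once a zero has been reached.

*The final phase.* Suppose that $0<u_k\le u_*$, where $u_*\le1/(4\nu)$ will be chosen in terms of $q,A,\nu$. Then $\ell_k\ge10\kappa\sqrt{\nu\Lambda}$. By Proposition 2(iii), there is a zero $x^*=x_k+v$ with $\|v\|_{(\ell_k)}\le C\sqrt\Lambda\,\sigma_k/\mu$. By (9), if $u_*$ is small enough,
$$\bar L\|v\|_\infty\le C\sqrt{u_k\lambda_k}\le\sqrt{\lambda_k}. \tag{17}$$
Since $r(x^*)=0$, it follows from (4) that $\|r_k+J_kv\|_w^2\le\bar L^2\|v\|_\infty^2\|v\|_w^2\le\lambda_k\|v\|_w^2$. For $\ell=\ell_k$ we thus have $\Phi_k(v)\le Cu_k\sigma_k^2$. Also $\eta_k^2\le\lambda_k/G^2\le u_k$, so (10) gives
$$\|r_{k+1}\|_{(\ell_k)}\le C\sqrt{u_k}\,\sigma_k .$$

Let $\theta=\frac12u_k^{1/(4+\nu)}$. As $\ell_k\le\ell(\theta\lambda_k)\le\theta^{-1/2}\ell_k$, inequalities (6) and (9) give
$$5\bar L\|r_{k+1}\|_{(\ell(\theta\lambda_k))}\le C\theta^{-\nu/4}\sqrt{u_k}\,\lambda_k\le Cu_k^{1/4}\theta\lambda_k .$$
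The constants so far do not depend on $u_*$, and we fix $u_*$ so that also $Cu_*^{1/4}\le1$. Then $\theta\lambda_k$ is admissible at $x_{k+1}$. Hence $\lambda_{k+1}\le2\theta\lambda_k$, that is, $u_{k+1}\le u_k^\chi$.

Since $\|r_k\|_\infty\le u_k\mu^2/L$ by (9), inequality (16) holds if $K$ is the first index with $u_K\le u_*$. By (9) and (13), the steps are then summable, so $\{x_k\}$ converges to a zero.

*The initial phase.* For $k<K$ we have $\lambda_k>\lambda_-:=u_*\mu^2/\Lambda$. Consequently $\ell_k\le11\kappa\sqrt{\Lambda/u_*}$ and $1/\lambda_k\le\gamma_k/\lambda_-$. Put $\ell_*=100\kappa\Lambda/\sqrt{u_*}\ge9\ell_k$. Apply (11) at the scale $\ell_*$. Apply (12) at the scale $\max\{\ell_*,\xi\}\le e^\Lambda\ell_*$, followed by (6). Together they give
$$\|r_k\|_{(\ell_*)}\le C\min\big\{e^{s_k/(200\Lambda)},\;e^{\nu\Lambda/2-s_k/160}\big\}\|r_0\|_{(\ell_*)} .$$
Use the first term when $s_k\le160\nu\Lambda$ and the second otherwise. In both cases the minimum is at most $Ce^{-s_k/(320\Lambda)}$.

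By the first inequality in (6), $\|r_0\|_{(\ell_*)}\le C\Lambda^{\nu/2}R\sqrt{V(\kappa)}$. So (9) gives
$$\lambda_k\le\lambda_+e^{-s_k/(320\Lambda)},\qquad \lambda_+=C\Lambda^{\nu/2}H\mu^2 .$$
By (14), $K$ is finite and $K\le1+C\Lambda\lambda_+/\lambda_-\le1+C\Lambda^{2+\nu/2}H$.

*The inner iterations.* The matrix in (1) has condition number at most $\ell_k^2$, and $\|g_k\|\le\ell_k\sqrt{\lambda_kN}\,\|r_k\|_\infty$. By the minimizing property of CG, Step 3 ends within $j$ steps if some polynomial of degree $j$ equals one at the origin and has modulus at most $\delta=\eta_k/(\ell_k^2\sqrt N)$ on the spectrum. Note that $\log(2/\delta)\le C\log(2N(k+1)\ell_k)$.

For $k<K$, a Chebyshev polynomial of degree $C\ell_k\log(2/\delta)$ suffices, and $\ell_k\le C\kappa\sqrt\Lambda$.

For $k\ge K$, consider the zero $x^*$ above. If $v'$ is a unit right singular vector of $J(x^*)$ with singular value $\sigma>0$, condition (b) at $x^*+tv'$ gives $\sigma^2\ge\mu\sigma$ as $t\to0$. By (4) and (17), $\|J_k-J(x^*)\|\le\sqrt{\lambda_k}\le\mu/4$. The spectrum therefore lies in $[\lambda_k,2\lambda_k]\cup[\mu^2/4,2G^2]$.

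Let $a=\lceil\log_2(1/\delta)\rceil$. The polynomial $(1-z/(2\lambda_k))^a$ has modulus at most $\delta$ on the first interval and at most $\ell_k^{2a}$ on the second. Multiply it by the normalized Chebyshev polynomial of the second interval, of degree $C\kappa(a\log\ell_k+\log(2/\delta))$. This factor is at most one on the first interval, so the product has the required property. □

Under (b′), the bound on $K$ is simply $1+CH$. As long as $\|r_k\|_\infty>\epsilon$, we have $\ell_k\le1+10G/\sqrt{L\epsilon}$, so the dimension enters the CG count only through one logarithm. Since $\|g_k\|\le G\sqrt N\|r_k\|_\infty$, a Euclidean stopping test such as the one in [4] costs only $O(\log\log N)$ further outer iterations.

## 4. Lower bounds

We first note that the dimension independence observed in [4] does not hold for all $n$ for the algorithm of that paper, because of the cubic term in its line search. Take $r(x)=x$ and $x_0=(1,\dots,1)^T$, and let $\gamma,M,\varepsilon$ be the parameters of [4]. The directions are $-c_kx_k$ with $(1+\varepsilon)^{-1}\le c_k\le1$, so $x_k=\theta_kx_0$ with $\theta_k\geq0$ nonincreasing. Writing $\Delta_k=\theta_k-\theta_{k+1}$, the acceptance test implies
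$$\gamma c_k\theta_k\Delta_k^2\,n^{3/2}\le n(M+1)\max_{j\le k}\Delta_j .$$
While $\theta_k\ge1/2$, the largest $\Delta_k$ is thus at most $2(1+\varepsilon)(M+1)/(\gamma\sqrt n)$, and halving the residual takes $\Omega(\sqrt n)$ iterations. With $\gamma=10^{-4}$ this effect is invisible at $n=1000$.

We now consider all *deterministic methods*. Such a method knows $\Gamma$, the block sizes and the constants, and chooses each evaluation point as an arbitrary function of the values of $r$ and $J$ at the earlier ones. Its output counts as an evaluation point.

The hard problems use linear equations to carry the residuals of many sites to one site, where a single difficult equation is placed. That equation reveals one coordinate per evaluation, as in [1, 13], but its gradient must be nearly constant in norm. We obtain it by a local smoothing of the kind used in [6].

**Proposition 6.** *Let $Q\ge2$, let $T\ge1$ be an integer, and put $a_j=3Q[(1+1/Q)^{j-1}-1]$. There is a function $P:\mathbb R^T\to\mathbb R$ whose gradient is Lipschitz continuous with constant 18, such that:*

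*(i) $(8\sqrt{\log Q})^{-1}\le\|\nabla P(z)\|\le3$ for all $z$;*

*(ii) if $k\le T$ and $z_j=0$ for all $j\ge k$, then $P(z)-P(0)\le a_k+1$ and $\partial_jP(z)=0$ for all $j>k$.*

**Proof:** For $k\ge2$ we have $a_k-a_{k-1}\ge3$ and $a_k\le(Q+1)(a_k-a_{k-1})$. Let $y^\pm=\max\{\pm y,0\}$ componentwise, and define
$$\theta_j(y)=\Big(1+\sum_{l\ge j}(y_l^+)^2\Big)^{1/2},\qquad \psi_j(y)=a_j+\tanh y_j+\theta_j(y)-\sqrt{1+\|y^-\|^2},$$
$$P(z)=\max_y\Big\{\min_{1\le j\le T}\psi_j(y)-3\|y-z\|^2\Big\}.$$
Each of the three nonconstant terms of $\psi_j$ has a gradient that is componentwise nonnegative, of norm at most one, and 1-Lipschitz. The expression in braces is therefore strongly concave with modulus 3, and its maximizer $y=y(z)$ is 2-Lipschitz in $z$. Let $I$ be the set of indices attaining the minimum at $y$. Then
$$\nabla P(z)=6(y-z)=\sum_{j\in I}\pi_j\nabla\psi_j(y),\qquad \pi_j\ge0,\quad\sum_{j\in I}\pi_j=1. \tag{18}$$
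This gives the Lipschitz constant, the upper bound in (i), and $\|y-z\|\le1/2$.

For the lower bound, let $k=\max I$. Considering the cases $|y_k|\le1$, $y_k>1$ and $y_k<-1$, we find $\|\nabla\psi_k(y)\|\ge0.4$. For $j\in I\setminus\{k\}$, the equality $\psi_j=\psi_k$ gives $|\theta_j-\theta_k-(a_k-a_j)|\le2$. Hence
$$2\le\theta_k+\tfrac13(a_k-a_{k-1})\le\theta_j\le\theta_k+\tfrac53a_k .$$
These $\theta_j$ vary by a factor at most $5(Q+1)$. Divide their indices into classes within which $\theta_j$ varies by a factor at most 2, and let $\{k\}$ be one more class. At most $2+\log_2(5Q+5)\le10\log Q$ classes are needed.

For $j\le j'<k$ in the same class,
$$\nabla\psi_j^T\nabla\psi_{j'}\ge\nabla\theta_j^T\nabla\theta_{j'}=\frac{\theta_{j'}^2-1}{\theta_j\theta_{j'}}\ge\frac38 .$$
So all inner products within a class are at least $0.16$, and those between classes are nonnegative. By (18) and the Cauchy-Schwarz inequality, $\|\nabla P\|^2\ge0.16/(10\log Q)$, which proves (i).

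In the situation of (ii), $\|y-z\|\le1/2$ gives $|y_j|\le1/2$ for $j\ge k$ and $\theta_k\le\sqrt{5/4}$. Thus $\psi_j(y)>\psi_k(y)$ for $j>k$, and $P(z)\le\psi_k(y)\le a_k+1$. Also $P(0)\ge\min_j\psi_j(0)=0$. For $j\le k<l$ we have $|\partial_l\psi_j(y)|\le|y_l|$. Then (18) gives $6|y_l|\le|y_l|$, so $\partial_lP(z)=6y_l=0$. □

**Proposition 7.** *Let $\Gamma$ be any connected graph, let $Q\ge2$ and $\kappa\ge288\sqrt{\log Q}$, and put*
$$H_*=\frac{LR}{\mu^2}\max_{t\ge0}e^{-17t/\kappa}\sqrt{V(t)},\qquad T=\Big\lfloor Q\log\Big(1+\frac{10^{-5}H_*}{Q\log Q}\Big)\Big\rfloor .$$
*Assume $T\ge1$. For every deterministic method there is a problem satisfying (a) and (b′), with $x_0=0$ and $\|r(x_0)\|_\infty=R$, such that $\|r\|_\infty>R/(2\sqrt\kappa)$ at the first $T$ evaluation points. One site carries $2T+2$ variables, and the others carry at most two.*

**Proof:** Put $h=\kappa/8>29$, $\omega=1-1/h$ and $b=G/4$. Note that $\omega^2\ge e^{-17/\kappa}$ and $1-\omega^2\ge1/h$.

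*The problem.* Choose a site $o$ and an integer $D\ge0$ maximizing $\omega^{4D}|B(o,D)|$. Take a breadth-first spanning tree of $B(o,D)$ rooted at $o$, and let $t(i)=\operatorname{dist}(o,i)$. With $\sum_c$ running over the children of $i$, define $M_i=1+\omega^2\sum_cM_c$. Then
$$M_o=\sum_i\omega^{2t(i)}\ge\omega^{2D}|B(o,D)|,\qquad\text{so that}\qquad LR\sqrt{M_o}/\mu^2\ge H_*. \tag{19}$$

Let $U\in\mathbb R^{T\times2T}$ have orthonormal rows, and set $F(z)=\alpha[P(Uz/\beta)-P(0)]$, where $\alpha/\beta=24\mu\sqrt{\log Q}$ and $18\alpha/\beta^2=L$. Then $\alpha=10368\,\mu^2\log Q/L$, the gradient of $F$ is $L$-Lipschitz, and $3\mu\le\|\nabla F\|\le G/4$.

Each site $i$ of the tree carries scalar variables $u_i,v_i$ and the residuals
$$r_i'=R-bh^{-1/2}v_i,\qquad r_i''=b\Big[M_i^{-1/2}\Big(v_i+\omega^2\sum_cM_c^{1/2}u_c\Big)-u_i\Big].$$
The root also carries $z\in\mathbb R^{2T}$ and the residual
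$$r'''=bh^{-1/2}u_o-F(z).$$
All other blocks are empty. The required sparsity and the equality $\|r(0)\|_\infty=R$ are immediate. By the Cauchy-Schwarz inequality,
$$M_i^{-1}\Big(v_i+\omega^2\sum_cM_c^{1/2}u_c\Big)^2\le v_i^2+\omega^2\sum_cu_c^2. \tag{20}$$
Hence $\|J\|\le2b+b+G/4=G$, and (a) holds.

*Verification of (b′).* It suffices to solve $J\,(u,v,\zeta)=y$, for any $y=(y',y'',y''')$, by a vector of norm at most $\|y\|/\mu$. We must take $bv=-\sqrt h\,y'$. The second group of equations then determines $bu$ from the leaves upward. Write $bu=\hat u+\check u$, where $\hat u$ is the contribution of $bv$ and $\check u$ that of $y''$.

Summing (20) over the tree gives $\hat u_o^2+(1-\omega^2)\sum_{i\ne o}\hat u_i^2\le h\|y'\|^2$. Hence $|\hat u_o|\le\sqrt h\|y'\|$ and $\|\hat u\|\le h\|y'\|$.

Let $\|\cdot\|_t$ be the norm of the restriction to depth $t$. By (20), $\|\check u\|_t\le\omega\|\check u\|_{t+1}+\|y''\|_t$. Hence $|\check u_o|\le\sum_t\omega^t\|y''\|_t\le\sqrt h\|y''\|$ and $\|\check u\|\le h\|y''\|$.

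Since $h/b=1/(2\mu)$, we obtain
$$\|u\|^2+\|v\|^2\le\frac{2h^2+h}{b^2}\|y\|^2\le\frac{5\|y\|^2}{8\mu^2}.$$
The last equation is $\nabla F(z)^T\zeta=bh^{-1/2}u_o-y'''$. Its right-hand side has modulus at most $\sqrt3\|y\|$, so it has a solution with $\|\zeta\|^2\le\|y\|^2/(3\mu^2)$. As $5/8+1/3<1$, (b′) holds.

*Small residuals require a large value of $F$.* Telescoping along the tree gives
$$\sum_i\omega^{2t(i)}\big(r_i'+h^{-1/2}M_i^{1/2}r_i''\big)+M_o^{1/2}r'''=M_oR-M_o^{1/2}F(z). \tag{21}$$
For $t\le D$ we have $\sum_{t(i)=t}\omega^{2t}M_i\le M_o$. By the choice of $D$ and by (19), $|B(o,t)|\le\omega^{4(D-t)}|B(o,D)|\le\omega^{2D-4t}M_o$. Therefore
$$\sum_{t(i)=t}\omega^{2t}M_i^{1/2}\le\omega^t\sqrt{|B(o,t)|M_o}\le\omega^{D-t}M_o .$$
The left-hand side of (21) thus has modulus at most $(2+\sqrt h)M_o\|r\|_\infty\le\sqrt\kappa\,M_o\|r\|_\infty$. Consequently
$$\|r\|_\infty\le R/(2\sqrt\kappa)\quad\text{implies}\quad F(z)\ge\tfrac12R\sqrt{M_o}. \tag{22}$$

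*The choice of $U$.* Let $z^k$ be the $z$-part of the $k$th evaluation point. After it is proposed, choose the $k$th row of $U$ orthogonal to the earlier rows and to $z^1,\dots,z^k$. This is possible in $\mathbb R^{2T}$, and it ensures $(Uz^k)_j=0$ for all $j\ge k$. By Proposition 6(ii), the values of $r$ and $J$ at that point depend only on the rows already chosen, so the construction is consistent. Moreover, for $k\le T$,
$$F(z^k)<\alpha a_{T+1}\le3\alpha Q(e^{T/Q}-1)\le\frac{\mu^2H_*}{2L}\le\tfrac12R\sqrt{M_o}.$$
By (22), none of these points has $\|r\|_\infty\le R/(2\sqrt\kappa)$. □

These problems are underdetermined. Appending zero residuals gives $m\ge n$ and preserves (a) and (b).

To summarize, let $E(\Gamma)$ be the least number of evaluations with which some deterministic method attains $\|r\|_\infty\le\epsilon$ on every problem over $\Gamma$, with any block sizes, that satisfies (a), (b) and $\|r(x_0)\|_\infty\le R$.

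**Proposition 8.** *(i) Assume (c), $H\ge2$, $\kappa\ge288\sqrt{\log H}$ and $0<\epsilon\le R/(2\sqrt\kappa)$. Then, for an absolute constant $c_0>0$,*
$$\frac{c_0H}{\log H}\le E(\Gamma)\le C\Big[H(\log\kappa)^{2+\nu/2}+\log\log\Big(3+\frac{\mu^2}{L\epsilon}\Big)\Big].$$

*(ii) Let $\mathcal F$ be a family of connected graphs with $V(1)\le q$. Then $\sup_{\Gamma\in\mathcal F}E(\Gamma)$ is finite for all $L,R,\epsilon>0$ and $G\ge\mu>0$ if and only if $\mathcal F$ has subexponential growth.*

**Proof:** The upper bound in (i) follows from Proposition 5. For the lower bound, take $Q=H$ in Proposition 7 and use $H_*\ge e^{-17}H$. We get $E(\Gamma)\ge T+1\ge c_0H/\log H$, the first inequality being trivial if $T=0$.

In (ii), sufficiency is Proposition 4(ii). Conversely, suppose that $a=\limsup_t t^{-1}\log\bar V(t)>0$. Fix $\kappa>\max\{288,34/a\}$ and $\epsilon=R/(2\sqrt\kappa)$. Then $H_*$ is unbounded over $\mathcal F$, and Proposition 7 with $Q=2$ shows that $E(\Gamma)$ is unbounded too. □

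In both parts, the upper bound is attained by Algorithm LTGN. We leave open the exact logarithmic factors, lower bounds for randomized methods, and the complexity when all block sizes are bounded.
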